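# Approximation Errors Can Drive Online Mirror Descent Uphill

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online mirror descent (OMD) with negative entropy when each update is computed to additive accuracy $\epsilon$. For i.i.d. losses, Schlisselberg, Sherman, Koren and Mansour showed that polynomially small errors are harmless on the simplex, but can cause regret $\widetilde\Omega(T^{2/3})$ on its subsets. We determine the worst case over subsets and find that i.i.d. losses are as hard as adversarial ones, including the leading constant. On every convex subset of $\Delta_d$ containing the uniform distribution, OMD with step size $\eta$ keeps its guarantee for about $\log(1/\epsilon)/((d-1)\eta)$ rounds. For every $d\ge3$ we construct a polygon on which it then moves to nearly the worst decision and stays there, although the losses come from a single biased coin. The regret is $(1-o(1))T$ for polynomially small errors and remains linear for exponentially small ones. Linear regret also occurs on standard-form polytopes with $O(\log T)$ coordinates. Noise is essential: in fixed dimension, errors cost at most order $T/\log(1/\epsilon)$ under constant losses, and this order is attained.

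## 1 Introduction

Mirror descent (Nemirovsky and Yudin, 1983; Beck and Teboulle, 2003) with negative entropy is a standard method for online learning over a set of distributions $\mathcal K\subseteq\Delta_d$. After playing $w_t$ and observing the loss $\ell_t$, it moves to the minimizer over $\mathcal K$ of

$$\phi_t(w)=\eta\langle \ell_t,w\rangle+\mathrm{KL}(w\|w_t).\tag{1}$$

On the whole simplex this is the multiplicative weights update. On a proper subset, such as a polytope of occupancy measures (Zimin and Neu, 2013), one usually has to minimize (1) numerically, to some accuracy $\epsilon$.

Schlisselberg et al. (2026) showed that the required accuracy depends on the losses. On the simplex, an adversary can cause linear regret unless $\epsilon\le e^{-\Omega(\eta T)}$, whereas i.i.d. losses allow polynomially small $\epsilon$. For subsets of the simplex they proved a stochastic lower bound of $\Omega(T\sqrt{\eta/\log(1/\epsilon)})$, with no corresponding upper bound. This left open the possibility that i.i.d. losses still ensure sublinear regret on the domains where a numerical solver is needed. We show that they do not.

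### 1.1 Summary of contributions

- **A sharp threshold.** For fixed $d\ge3$ and $\eta=\Theta(T^{-1/2})$, the worst-case regret is
$$\Big(T-\frac{\log(1/\epsilon)}{(d-1)\eta}\Big)_++o(T)$$
for both adversarial and i.i.d. losses. We also determine the regret under the best step size, up to absolute constants (Corollary 3).
- **Standard-form polytopes.** Linear regret persists on the intersection of the simplex with a linear subspace, with $d=O(\log T)$ and $\epsilon=e^{-c\eta T}$ (Theorem 4).
- **What the failure requires.** In fixed dimension, constant losses cannot produce it (Theorem 5). Neither can a polytope that stays fixed as $T$ grows (Theorem 6).

In earlier lower bounds the errors cancel updates, so that the iterate gets stuck. An adversary can then change which decision is best. A fixed distribution cannot do this, and by the time a coordinate is small enough to get stuck, the iterate is already nearly optimal. For linear regret, the errors must carry the iterate *away* from the optimum. Our solver does so by acting as a ratchet: it lets through the occasional updates that point uphill and blocks those that would undo them.

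| Losses | Domain | Step size | Previous bound | This work |
|---|---|---|---|---|
| i.i.d. | worst polytope | $T^{-1/2}$ | $\widetilde\Omega(T^{3/4})$ | $(1-o(1))T$ |
| i.i.d. | worst polytope | best | $\widetilde\Omega(T^{2/3})$ | $\Theta(T/\log T)$ |
| constant | worst polytope, $d=4$ | $T^{-1/2}$ | none | $\Theta(T/\log T)$ |
| i.i.d. | any fixed polytope | $T^{-1/2}$ | $O(\sqrt T)$ on the simplex | $O(\sqrt T)$ |

*Table 1: Regret for $\epsilon=T^{-C}$ with constant $C\ge16$. Our entries have fixed $d\ge3$. The previous lower bounds use $d=\Theta(\log T)$.*

### 1.2 Related work

The model is that of Schlisselberg et al. (2026), whose results we cite by their arXiv numbering. To our knowledge, their Theorem 8 is the strongest previous stochastic lower bound. Its proof uses Gaussian losses on a standard-form polytope of dimension $\Theta(\log(1/\epsilon))$. Our Theorem 1 borrows the idea of their Lemma 12, which controls small coordinates by comparison with the uniform distribution.

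Inexact proximal methods have a long history in offline optimization (e.g., Schmidt et al., 2011). In Bregman geometries, Chu et al. (2020) and Yang and Toh (2021) design stopping criteria that ensure convergence. Dick et al. (2014) handle errors in online learning by shrinking the domain away from the boundary.

For exact updates, Chen et al. (2024) show that mirror descent can linger near spurious stationary points, and Vansover-Hager et al. (2026) prove exponential sensitivity to initialization. Weed (2018) analyzes the entropic path of a linear program, which is the path that OMD follows in Theorem 5(a).

Theorem 4 adapts the folding construction of Ben-Tal and Nemirovski (2001), with rescalings in place of rotations; see also Kaibel and Pashkovich (2011). The picture of a one-way device that turns noise into motion is the Brownian ratchet of statistical physics.

## 2 Preliminaries

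Throughout, $d,T\ge2$, $\eta\in(0,1]$, $\epsilon\in(0,1)$ and $\ell_t\in[0,1]^d$. A *domain* is a closed convex set $\mathcal K\subseteq\Delta_d$ containing $u=(1/d,\dots,1/d)$. It is in *standard form* if it is the intersection of $\Delta_d$ with a linear subspace. We write

$$\mathrm{Regret}(v)=\sum_{t=1}^T\langle\ell_t,w_t-v\rangle,\qquad \mathrm{Regret}=\max_{v\in\mathcal K}\mathrm{Regret}(v).$$

**Inexact updates.** Let $z_{t+1}$ be the exact minimizer of $\phi_t$ over $\mathcal K$. An *$\epsilon$-approximate trajectory* consists of strictly positive points $w_1=u,w_2,\dots,w_T$ of $\mathcal K$ with $\phi_t(w_{t+1})\le\phi_t(z_{t+1})+\epsilon$. An *$\epsilon$-solver* produces such a trajectory, choosing $w_{t+1}$ as a function of $\ell_1,\dots,\ell_t$ only.

**Coin losses.** For $\alpha\in(0,1/5]$, the *$\alpha$-coin losses* are independent and equal $\mathbf 1-e_1$ (*heads*) with probability $1-\alpha$ and $e_1$ (*tails*) with probability $\alpha$. Thus a larger first coordinate is better in expectation. Put $\sigma_t=1$ on heads, $\sigma_t=-1$ on tails, and $S_t=\sigma_1+\dots+\sigma_t$.

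**Additional notation.** The coordinates of $w$ are $w^i$, and $w(Z)=\sum_{i\in Z}w^i$. We write $[g]=g/\|g\|_1$ and $\operatorname{logit}x=\log\frac{x}{1-x}$. The KL divergence between Bernoulli distributions is $\mathrm{kl}$.

## 3 Worst-case domains

### 3.1 Adversarial losses

We first bound the number of rounds during which errors are harmless.

**Theorem 1.** *Let*
$$\tau=\left\lfloor\frac{\log(\eta^4/(64\epsilon))-d\log d}{(1+\eta)(d-1)\eta}\right\rfloor .$$
*For every domain and loss sequence, every $\epsilon$-approximate trajectory satisfies*
$$\mathrm{Regret}\le\frac{\log d}{\eta}+\eta T+(T-\tau)_+ .$$

The bound charges the largest possible regret to every round after $\tau$. Our main result shows that this charge is asymptotically correct, even for coin losses.

### 3.2 No improvement with stochastic losses

**Theorem 2.** *For all $d\ge3$, $T$, $\epsilon$ and $\alpha\in(0,1/5]$, there is a polygonal domain $\mathcal K\subset\Delta_d$ such that, for every $\eta\in(0,1]$, some $\epsilon$-solver under the $\alpha$-coin losses has*
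$$\mathbb E[\mathrm{Regret}]\ge(1-5\alpha)T-\frac{\log(1/\epsilon)}{(1-\alpha)(d-1)\eta}-\frac{4\log(d/\alpha)}{\alpha\eta}.$$
*If $d=3$ and $\epsilon\le\alpha$, the lower bound $(1-5\alpha)T-5\log(1/\epsilon)/(\alpha\eta)$ holds on a polygon that contains every $w\in\Delta_3$ with $\min_iw^i\ge\epsilon$.*

By the second statement, removing a strip of width $\epsilon$ from the boundary of a triangle can destroy its stochastic robustness.

Let $\mathcal R_{\rm adv}$ be the supremum of the regret over domains, loss sequences and $\epsilon$-approximate trajectories. Let $\mathcal R_{\rm iid}\le\mathcal R_{\rm adv}$ be the supremum of the expected regret over domains, i.i.d. losses and $\epsilon$-solvers.

**Corollary 3.** *Let $d\ge3$, and let $\mathcal R$ be either $\mathcal R_{\rm adv}$ or $\mathcal R_{\rm iid}$.*

*(a) Fix $d$ and let $T\to\infty$ with $\eta\to0$, $\eta T/\log T\to\infty$ and $\log(1/\epsilon)/((d-1)\eta T)\to b\in[0,\infty)$. Then $\mathcal R/T\to(1-b)_+$.*

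*(b) If $\epsilon\le T^{-16}$, then, with absolute constants,*
$$\inf_{\eta\in(0,1]}\mathcal R=\Theta\left(\min\Big\{T,\ \sqrt{T\log d}+\frac{Td\log d}{\log(1/\epsilon)}\Big\}\right).$$

The threshold in (a) has a factor $d-1$ in the exponent. No such factor appears on the simplex, even against an adversary (Schlisselberg et al., 2026, Theorem 5).

The polygon in Theorem 2 has many edges, whose slopes decay like a tower of exponentials. With logarithmically many coordinates, we can avoid both the tower and all inequality constraints other than nonnegativity.

**Theorem 4.** *For all $T,\eta,\epsilon$ and $\alpha\in(0,1/5]$, there are a standard-form domain with $d=2\lceil\log_2T\rceil+5$ and an $\epsilon$-solver such that, under the $\alpha$-coin losses,*
$$\mathbb E[\mathrm{Regret}]\ge(1-5\alpha)T-O\left(\frac{\log(d/(\alpha\epsilon))}{\alpha\eta}\right).$$

## 4 Improved robustness in restricted settings

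### 4.1 Constant losses

Without noise, a step can increase the loss by at most $\epsilon/\eta$, so the only substantial damage comes from stopping early. The *lazy solver* returns $w_t$ if it is already an $\epsilon$-minimizer of $\phi_t$, and returns $z_{t+1}$ otherwise.

**Theorem 5.** *(a) For $\epsilon\le10^{-3}$, there are a standard-form domain in $\Delta_4$ and a constant loss on which the lazy solver has regret at least $T/(35\log(6/\epsilon))$, for every $T$ and $\eta$.*

*(b) If $\tau\ge1$, then for every domain and constant loss, every $\epsilon$-approximate trajectory satisfies*
$$\mathrm{Regret}\le\frac{\log d}\eta+\eta T+\frac{T\log d}{\eta\tau}+\frac{\epsilon T^2}{\eta}.$$

For example, take $d=3$, $\eta=T^{-1/2}$ and $\epsilon=e^{-\sqrt T}$. Every constant loss gives regret $O(\sqrt T)$, while coin losses can give $(1/2-o(1))T$.

### 4.2 Fixed polytopes

Our hard domains depend on the accuracy, as does the one built in the proof of Theorem 8 of Schlisselberg et al. (2026). Some dependence on $T$ or $\epsilon$ is unavoidable.

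**Theorem 6.** *Let the domain be a polytope whose vertices have all nonzero coordinates at least $\kappa$. Put $M=2\log d+\eta^2T+\eta\sqrt{2T\log T}$. If $\epsilon\le\eta^4e^{-M/\kappa}/64$, then under i.i.d. losses every $\epsilon$-solver satisfies*
$$\mathbb E[\mathrm{Regret}]\le\frac{\log d}{\eta}+\eta T+O(\sqrt{T\log d}).$$

For a fixed polytope and $\eta=T^{-1/2}$, accuracy $T^{-2-o(1)}$ therefore suffices.

## 5 Analysis overview

We describe the two ratchets and derive Theorem 2 from four lemmas. The remaining proofs are in the appendix.

### 5.1 The ratchet: Proof of Theorem 2

Consider the points of $\Delta_d$ whose $d-2$ middle coordinates are equal. Write $x=w^1$, $y=w^d$ and $m=1-x-y$. The divergence between two such points equals the divergence between their triples $(x,m,y)$.

Choose $\Lambda\ge1$ and $c>0$ with $(1+\Lambda)/d\le1-c$, and set $\beta=c\epsilon/(d-2)<1/d$. Let $I=[x_{\min},1-c]$, where $\operatorname{logit}x_{\min}=-\log d-T$.

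**Lemma 7.** *There is a convex, nondecreasing, piecewise linear $h:[0,1]\to[0,\beta]$, positive on $(0,1]$, such that*
$$h(x)\le e^{-2/h(x')}\quad\text{whenever }x,x'\in I\text{ and }\operatorname{logit}x'\ge\operatorname{logit}x+1/T.$$

The domain is the polygon
$$\mathcal K=\{x\ge0,\quad y\ge h(x),\quad x+\Lambda y\le1-c\}.$$
It contains $u$, and $m\ge c$ throughout it. We call the graph of $h$ the *floor*.

The solver computes $z_{t+1}$, with coordinates $(x',y')$. If $y_t>\beta$, it returns this point. If $y_t\le\beta$, it returns $(x',h(x'))$. Its only error is thus to round a tiny coordinate down to the boundary, which changes neither of the two possible losses.

**Lemma 8.** *This rule is an $\epsilon$-solver. On tails, $\operatorname{logit}x_{t+1}=\operatorname{logit}x_t-\eta$. On heads, if $w_t$ is on the floor, then $\operatorname{logit}x_{t+1}\le\operatorname{logit}x_t+1/T$.*

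The asymmetry comes from the KL divergence. Lowering a tiny coordinate costs almost nothing, however far it is lowered. Raising it again from $h(x)$ to $h(x')$ costs about $h(x')\log(1/h(x))\ge2$, which is more than one round can gain.

The ratchet engages once $y_t\le\beta$. Projections onto the constraint $x+\Lambda y\le1-c$ speed this up by a factor of $\Lambda$.

**Lemma 9.** *If $y_1,\dots,y_{t+1}>\beta$, then*
$$S_t<\frac{\log(1/\epsilon)}{\Lambda\eta}+\frac1\eta\log\frac{d-2}{c}.$$

The last lemma holds for any domain and solver. In it, we extend the coin sequence indefinitely.

**Lemma 10.** *Let $n_1,n_2$ be positive integers. Let $t_1$ be the first time that $S_t=n_1$, and let $t_2$ be the time of the $n_2$-th tails after $t_1$. Suppose that some $v\in\mathcal K$ has $v^1\ge1-2\alpha$, and that $w_t^1\le\alpha$ whenever $t_2<t\le T$. Then*
$$\mathbb E[\mathrm{Regret}]\ge(1-5\alpha)T-n_1-n_2/\alpha.$$

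*Proof of Theorem 2.* Let $n_1$ be the bound in Lemma 9, rounded up, and let $n_2=\lceil(1+\log\frac1{c\alpha})/\eta\rceil$. By Lemma 9, some $s\le t_1+1$ has $y_s\le\beta$, unless the horizon ends first. Since $h\le\beta$, all iterates from time $t_1+2$ onward lie on the floor.

At the first tails after $t_1$ we have $\operatorname{logit}x_t\le\log(1/c)$. By Lemma 8, all later heads together add at most $1$ to the logit, and each tails subtracts $\eta$. Hence $\operatorname{logit}x_t\le\log\alpha$, and so $x_t\le\alpha$, for $t>t_2$. As comparator we take the point with $(x,y)=(1-c-\Lambda\beta,\beta)$.

For the first statement, choose
$$\Lambda=1+(1-\alpha)(d-2),\qquad c=\alpha(d-2)/d.$$
Then $(1+\Lambda)/d=1-c$, $\Lambda\ge(1-\alpha)(d-1)$, $c\in[\alpha/3,\alpha]$ and $\Lambda\beta\le\alpha$. Since $\log(d/\alpha)\ge2$,
$$n_1\le\frac{\log(1/\epsilon)}{\Lambda\eta}+\frac{2\log(d/\alpha)}\eta,\qquad n_2\le\frac{3\log(d/\alpha)}\eta .$$
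Lemma 10 gives the bound.

For the second statement, choose $\Lambda=1$ and $c=\epsilon$, so that $\beta=\epsilon^2$. The polygon contains the required points. Also $n_1\le3\log(1/\epsilon)/\eta$ and $n_2\le4\log(1/\epsilon)/\eta$, so Lemma 10 applies again. ∎

### 5.2 Standard form

Under coin losses, multiplicative weights keeps $\log(w^1/w^2)$ on the lattice $\eta\mathbb Z$. For each of about $2T$ lattice intervals, we build a face of the polytope on which this log-ratio cannot exceed the interval's upper end. Repeated folding creates all these faces with $O(\log T)$ coordinates.

The solver keeps the coordinates that define the current face so small that no update can profitably leave it. This blocks heads. On tails, the iterate crosses the face and reaches the next one. Appendix D gives the details.

## 6 Discussion

An additive guarantee on the subproblem value protects entropic OMD for about $\log(1/\epsilon)/((d-1)\eta)$ rounds. In the worst case over domains, independence of the losses does not extend this period.

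Both ratchets use iterates with coordinates far smaller than $\epsilon$. They show what the accuracy guarantee permits, and they do not apply to solvers that enforce a suitable lower bound on the coordinates. Theorem 5(a) needs only a warm start and a stopping test.

Two questions remain for standard-form domains. We do not know whether a ratchet exists with a bounded number of coordinates. Also, the thresholds for $\log(1/\epsilon)$ in Theorems 1 and 4 differ by a factor of $O(\log T)$.

## Appendix structure

Appendix A contains general lemmas. Appendix B proves Theorems 1 and 6 and Corollary 3. Appendix C proves Lemmas 7–9. Appendices D and E prove Theorems 4 and 5.

## A General lemmas

The minimizer $z_{t+1}$ is strictly positive, because at a point with a zero coordinate the derivative of $\phi_t$ toward $u$ is $-\infty$.

**Lemma 11.** *Let $v\in\mathcal K$, $z=z_{t+1}$ and $\xi=64\epsilon/\eta^4$.*

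*(a) $\mathrm{KL}(v\|z)\le\mathrm{KL}(v\|w_t)+\eta\langle\ell_t,v-z\rangle-\mathrm{KL}(z\|w_t)$.*

*(b) $\mathrm{KL}(v\|z)\le\mathrm{KL}(v\|w_t)+\eta\langle\ell_t,v-w_t\rangle+\eta^2/8$.*

*(c) If $z^i\ge\xi$ whenever $v^i>0$, then $\mathrm{KL}(v\|w_{t+1})\le\mathrm{KL}(v\|z)+\eta^2/2$.*

*Proof.* First-order optimality gives
$$\phi_t(v)-\phi_t(z)=\langle\nabla\phi_t(z),v-z\rangle+\mathrm{KL}(v\|z)\ge\mathrm{KL}(v\|z),\tag{2}$$
which is (a). Let $r=\|w_t-z\|_1/2$. By Pinsker's inequality,
$$\eta\langle\ell_t,w_t-z\rangle-\mathrm{KL}(z\|w_t)\le\eta r-2r^2\le\eta^2/8,$$
and (b) follows.

For (c), apply (2) to $w_{t+1}$ and use the Hellinger lower bound on KL:
$$\sum_i\Big(\sqrt{w_{t+1}^i}-\sqrt{z^i}\Big)^2\le\mathrm{KL}(w_{t+1}\|z)\le\epsilon.$$
If $z^i\ge\xi$, this gives $w_{t+1}^i\ge(1-\eta^2/8)^2z^i$, so $\log(z^i/w_{t+1}^i)\le\eta^2/2$. Average with weights $v^i$. ∎

*Proof of Lemma 10.* The walk has drift $1-2\alpha$, so $\mathbb E t_2=n_1/(1-2\alpha)+n_2/\alpha$. Since $w_t$ is independent of $\sigma_t$,
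$$\mathbb E[\mathrm{Regret}(v)]=(1-2\alpha)\,\mathbb E\sum_{t=1}^T(v^1-w_t^1)\ge(1-2\alpha)\big((1-3\alpha)T-\mathbb Et_2\big).$$
This is at least the stated bound. ∎

## B Upper bounds and their tightness

*Proof of Theorem 1.* The claim is trivial if $\tau\le0$. Otherwise let $n=\min\{\tau,T\}$. We show by induction that every coordinate of $z_{t+1}$ is at least $\xi$ for $t\le n$.

Every $z\in\Delta_d$ has a coordinate of size at least $1/d$, so $\langle\ell_s,u-z\rangle\le1-1/d$. Apply Lemma 11(a) with $v=u$ in rounds $1,\dots,t$, and Lemma 11(c) in the earlier rounds. This gives
$$\mathrm{KL}(u\|z_{t+1})\le t\eta(1-1/d)+t\eta^2/2.$$
Hence, for every $i$,
$$\log\frac1{z_{t+1}^i}\le\sum_j\log\frac1{z_{t+1}^j}=d\,\mathrm{KL}(u\|z_{t+1})+d\log d\le(1+\eta)(d-1)\eta t+d\log d\le\log\frac1\xi.$$
This completes the induction.

Now sum parts (b) and (c) for an arbitrary $v\in\mathcal K$. Since $\mathrm{KL}(v\|u)\le\log d$,
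$$\sum_{t=1}^n\langle\ell_t,w_t-v\rangle\le\frac{\log d}\eta+\eta n.\tag{3}$$
Each remaining round contributes at most $1$. ∎

*Proof of Theorem 6.* Let $\mu=\mathbb E\ell_t$, and let $v$ be a vertex minimizing $\langle\mu,v\rangle$. The variables $X_t=\langle\ell_t,v-w_t\rangle$ lie in $[-1,1]$ and have nonpositive conditional means. By the maximal Azuma–Hoeffding inequality, with probability at least $1-1/T$ all their partial sums up to time $T$ are at most $\sqrt{2T\log T}$.

On this event we show by induction that $z_{t+1}^i\ge\xi$ on the support of $v$. If this holds in the earlier rounds, Lemma 11(b,c) gives
$$\mathrm{KL}(v\|z_{t+1})\le\log d+\eta\sum_{s\le t}X_s+\eta^2t.\tag{4}$$
For $i$ in the support of $v$, we then have
$$\kappa\log\frac1{z_{t+1}^i}\le\sum_jv^j\log\frac1{z_{t+1}^j}\le\mathrm{KL}(v\|z_{t+1})+\log d\le M,$$
so $z_{t+1}^i\ge\xi$.

At $t=T$, inequality (4) yields $\mathrm{Regret}(v)\le(\log d)/\eta+\eta T$. The complementary event adds at most $1$ to the expectation. Finally, $\mathrm{Regret}-\mathrm{Regret}(v)\le2\|\sum_t(\ell_t-\mu)\|_\infty$, which has expectation $O(\sqrt{T\log d})$ by Hoeffding's inequality. ∎

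*Proof of Corollary 3.* (a) We have $\tau/T\to b$, so Theorem 1 gives the upper bound. For each fixed $\alpha$, Theorem 2 gives $\liminf\mathcal R/T\ge1-5\alpha-b/(1-\alpha)$. Let $\alpha\to0$, and note that $\mathcal R\ge0$.

(b) Put $L=\log(1/\epsilon)$. If $L\le16d\log d$ or $\log d\ge T$, the upper bound $T$ suffices. Otherwise take
$$\eta=\min\{\sqrt{(\log d)/T},\ L/(8dT)\}\in[1/T,1].$$
Then $4\log(1/\eta)\le L/4$ and $\log64+d\log d\le L/4$. The numerator of $\tau$ is therefore at least $L/2$, and its denominator is at most $L/(4T)$. So $\tau\ge T$, and Theorem 1 gives the upper bound.

For the lower bound, Theorem 2 with $\alpha=1/10$ gives $\mathcal R\ge T/4$ whenever $\eta\ge\eta_0:=C(L/d+\log d)/T$, for an absolute constant $C$. If $\eta<\eta_0$, run exact OMD on $\Delta_d$ with the constant loss $\mathbf 1-e_1$. Then $w_t^1\le1/2$ as long as $\eta(t-1)\le\log(d-1)$, so
$$\mathcal R\ge\tfrac12\min\{T,\log(d-1)/\eta_0\}=\Omega(\min\{T,\ Td(\log d)/L\}).$$
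The remaining term is classical. Under losses uniform on $\{0,1\}^d$, every learner on $\Delta_d$ has expected regret $\Omega(\min\{T,\sqrt{T\log d}\})$; see, e.g., Orabona and Pál (2015). ∎

## C The polygon

*Proof of Lemma 7.* Choose $0=q_0<q_1<\dots<q_J<1$ with $q_1=\min I$ and $q_J\ge\max I$, so that the logits of $q_1,\dots,q_J$ have spacing $1/(2T)$. Set $a_{J-1}=\beta/2$ and, for $j=J-1,\dots,1$,
$$a_{j-1}=\frac12\min\Big\{a_j,\ \exp\Big(-\frac2{a_j(q_{j+1}-q_j)}\Big)\Big\}.$$
Define $h(x)=\sum_{j=0}^{J-1}a_j(x-q_j)_+$. This function is convex, nondecreasing, positive on $(0,1]$ and at most $\beta$.

For $x,x'$ as in the statement, some $j\ge1$ satisfies $x\le q_j<q_{j+1}\le x'$. Then $h(x)\le2a_{j-1}$ and $h(x')\ge a_j(q_{j+1}-q_j)$, which proves the claim. ∎

*Proof of Lemma 8.* Let $(x',y')$ be the coordinates of $z_{t+1}$.

**Accuracy.** Replacing $y'$ by $h(x')\in(0,y']$ preserves feasibility and positivity. With $x'$ fixed, the chain rule shows that $\phi_t$ is a constant plus
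$$f(y)=(1-x')\,\mathrm{kl}\Big(\frac y{1-x'}\,\Big\|\,\frac{y_t}{1-x_t}\Big).$$
The function $f$ is convex and nonnegative, so $f(h(x'))\le f(0)+f(y')$. When $y_t\le\beta$, the error is therefore at most
$$f(0)\le\log(1+y_t/m_t)\le\beta/c\le\epsilon.$$

**Tails.** The minimizer over the whole simplex has triple $(x_te^{-\eta},m_t,y_t)/\nu$, with normalizer $\nu\le1$. It decreases $x$ and increases $y$, so it satisfies $y\ge h(x)$. The remaining constraint can be written as $m-(\Lambda-1)y\ge c$, and division by $\nu$ preserves it. This point is thus $z_{t+1}$, and its logit is $\operatorname{logit}x_t-\eta$.

**Heads.** From $\phi_t(z_{t+1})\le\phi_t(w_t)$ we get
$$0\le\mathrm{KL}(z_{t+1}\|w_t)\le\eta(x'-x_t)\le1.$$
In particular $x'\ge x_t$. Together with the tails case, this shows that every iterate has $x_t\in I$.

Suppose that $y_t=h(x_t)$ and $\operatorname{logit}x'\ge\operatorname{logit}x_t+1/T$. Data processing and Lemma 7 give
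$$\mathrm{KL}(z_{t+1}\|w_t)\ge\mathrm{kl}(y'\|y_t)\ge y'\log\frac1{y_t}-\log2\ge h(x')\log\frac1{h(x_t)}-\log2\ge2-\log2>1,$$
a contradiction. ∎

*Proof of Lemma 9.* The first $t$ steps are exact and end strictly above the floor. The KKT conditions therefore give multipliers $\lambda_s\ge0$ with
$$(x_{s+1},m_{s+1},y_{s+1})\propto\big(x_se^{\eta\sigma_s-\lambda_s},\ m_s,\ y_se^{-\Lambda\lambda_s}\big).$$
Put $\Psi_s=\log(y_s/m_s)-\Lambda\log(x_s/m_s)$. The multiplier cancels, leaving $\Psi_{s+1}=\Psi_s-\Lambda\eta\sigma_s$. Also $\Psi_1=(\Lambda-1)\log(d-2)$. Since $x_{t+1}\le1$, $m_{t+1}\ge c$ and $y_{t+1}>\beta$,
$$(\Lambda-1)\log(d-2)-\Lambda\eta S_t=\Psi_{t+1}>\log\beta+(\Lambda-1)\log c.$$
Substitute $\beta=c\epsilon/(d-2)$ and rearrange. ∎

## D Proof of Theorem 4

### D.1 Folding

Let $k=\lceil\log_2T\rceil+1$, so that $d=2k+3$. For an integer $n$, define $\pi_n$ by $\operatorname{logit}\pi_n=\eta n$.

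**Lemma 12.** *There are a linear subspace $W\subset\mathbb R^2\times\mathbb R^{2k}$ and a map $\bar s:[0,1]\to[0,1]^{2k}$, with $(x,1-x,\bar s(x))\in W$ for all $x$, that have the following property. For each integer $|n|<T$, there is a set $Z_n$ of $k$ indices such that:*

*(i) $\bar s(\pi_n)$ and $\bar s(\pi_{n-1})$ vanish on $Z_n$.*

*(ii) For some index $i_n$ and some $C_n\ge e^{-2T}$, every $(p,q,s)\in W$ satisfies*
$$C_n\big((1-\pi_n)p-\pi_nq\big)\le-s_{i_n}+2\sum_{i\in Z_n}|s_i|.$$

*Proof.* Set $r_1=0$, $r_j=2^{k-j}$ for $2\le j\le k$, and $\rho_j=e^{-\eta r_j}$. Name the entries of $s$ as $s_j^+,s_j^-$. Starting from $(P_0,Q_0)=(p,q)$, define the linear forms
$$P_j=\rho_jP_{j-1}+s_j^-,\qquad Q_j=Q_{j-1}-s_j^-.$$
Let $W$ be given by the equations
$$s_j^+-s_j^-=\rho_jP_{j-1}-Q_{j-1},\qquad j=1,\dots,k.$$

For $(p,q)=(x,1-x)$, obtain $\bar s(x)$ by successively taking $s_j^\pm$ to be the positive and negative parts of the right side. Then $(P_j,Q_j)$ is the pair $(\rho_jP_{j-1},Q_{j-1})$ sorted in decreasing order. So $\bar s$ is continuous, with entries in $[0,1]$. If $\operatorname{logit}x=\eta\theta_0$, then
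$$P_j/Q_j=e^{\eta\theta_j},\qquad\text{where }\theta_j=|\theta_{j-1}-r_j|.$$

For $\theta_0\in(n-1,n)$, none of the numbers $\theta_{j-1}-r_j$ is an integer, so each has constant sign on this interval. At each level $j$, one of $s_j^\pm$ therefore vanishes throughout the interval and the other is positive. Let $Z_n$ index the vanishing entries. Continuity gives (i).

At $\theta_0=n$, some level $j^*$ has $\theta_{j^*-1}=r_{j^*}$. Otherwise, since $|n|<2^{k-1}$, induction would make each $\theta_j$ an integer in $(0,2^{k-j})$, which is impossible for $j=k$. Let $i_n$ index the entry at level $j^*$ that is not in $Z_n$.

Now take any point of $W$, and let $\omega_j$ be its entry at level $j$ that is in $Z_n$. Depending only on which entry this is,
$$(P_j,Q_j)=(\rho_jP_{j-1}+\omega_j,\ Q_{j-1}-\omega_j)\quad\text{or}\quad(Q_{j-1}+\omega_j,\ \rho_jP_{j-1}-\omega_j).$$
The other entry at that level is $\pm(\rho_jP_{j-1}-Q_{j-1})+\omega_j$. Each level thus rescales one member of the pair by a factor at most $1$, possibly swaps the two, and perturbs each by $|\omega_j|$. It follows that $s_{i_n}$ differs from $\pm(a'q-ap)$ by at most $2\sum_j|\omega_j|$. Here the sign and $a,a'$ depend only on $n$, and $a,a'\ge\prod_j\rho_j\ge e^{-2T}$.

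At the points $(x,1-x,\bar s(x))$ with $x\in(\pi_{n-1},\pi_n]$, all $\omega_j$ vanish. There $s_{i_n}$ is positive for $x<\pi_n$ and zero at $x=\pi_n$. So the sign is positive and $\pi_n=a'/(a+a')$. This gives (ii) with $C_n=a+a'$. ∎

### D.2 Polytope definition

For a sufficiently small absolute constant $c_0$, set
$$\gamma=c_0\Big(\frac{\alpha\epsilon}{dT}\Big)^2,\qquad H=\frac{de^{2T}}\gamma,\qquad\delta=\frac\gamma H,\qquad\zeta=e^{-2H}.$$
Note that $\zeta\le\delta\le\gamma e^{-2T}$. The domain is
$$\mathcal K=\Delta_d\cap\{(p,q,0,\gamma s)+y\mathbf 1:\ (p,q,s)\in W,\ y\in\mathbb R\}.$$
It is in standard form and contains $u$.

Identify the indices of $s$ with the last $2k$ coordinates, and let $Z_n'$ consist of $Z_n$ and the third coordinate. For $w\in\mathcal K$ we have $y=w^3$, $-\gamma s_i\le y$ and $\gamma|s_i|\le w^i+y$. Lemma 12(ii) therefore gives
$$w^1-\pi_n\le(1-\pi_n)w^1-\pi_nw^2\le y+\frac{e^{2T}}\gamma\big((2k+1)y+2w(Z_n)\big)\le H\,w(Z_n').\tag{5}$$

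Put $v(x)=(x,1-x,0,\gamma\bar s(x))$ and $N=\lceil\log(2d/\epsilon)/\eta\rceil$. The following are strictly positive points of $\mathcal K$:
$$A_n=\big[\mathbf 1+(e^{\eta n}-1)v(1)\big],\qquad B_n=\big[v(\pi_n)+\delta v(\pi_{n-1})+\zeta\mathbf 1\big].$$
The solver starts at $A_0=u$ and follows two rules.

- From $A_n$, it moves to $A_{n+\sigma_t}$, except that it uses $B_N$ in place of $A_N$.
- At $B_n$, it stays on heads and moves to $B_{n-1}$ on tails.

Every state among $w_1,\dots,w_T$ has index $|n|<T$.

### D.3 Analysis

All implicit constants below are absolute. Let $G$ be the multiplicative weights update of $w_t$, obtained by multiplying its first coordinate by $e^{\eta\sigma_t}$ and normalizing. Since $G$ minimizes $\phi_t$ over $\Delta_d$, the error of a move to $w$ is at most
$$\phi_t(w)-\phi_t(G)=\mathrm{KL}(w\|G)\le\max_i\log(w^i/G^i).$$

**From $A_n$ to $A_{n\pm1}$.** We have $e^{\eta N}=O(d/\epsilon)$. For $n\le N$, the vector defining $A_n$ has first coordinate $e^{\eta n}$ and other coordinates $1+O(\gamma d/\epsilon)$. The error is therefore $O(\gamma d/\epsilon)$.

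**From $A_{N-1}$ to $B_N$.** Let $g=(1,e^{-\eta N},\dots,e^{-\eta N})$, so that $\|g\|_1\le1+\epsilon/2$. Then $G^i=(1+O(\gamma d/\epsilon))\,g^i/\|g\|_1$, while
$$B_N^i\le g^i+3\gamma=(1+O(\gamma d/\epsilon))\,g^i.$$
The error is at most $\epsilon/2+O(\gamma d/\epsilon)$.

For the other two moves, note that the normalizer of $B_n$ lies in $[1,1+O(d\gamma)]\subseteq[1,2]$. Also $\min\{\pi_n,1-\pi_n\}\ge e^{-2T}$. Hence
$$B_n^1=\pi_n(1+O(d\gamma)),\qquad B_n^2=(1-\pi_n)(1+O(d\gamma)).\tag{6}$$

**Tails at $B_n$.** By (6), the first two coordinates of $G$ agree with those of $B_{n-1}$ up to factors $1+O(d\gamma)$. They contribute $O(d\gamma)$ to $\mathrm{KL}(B_{n-1}\|G)$.

For $i\ge3$, write $a=v(\pi_{n-1})^i\le\gamma$. Then
$$B_{n-1}^i\le a+2\delta,\qquad G^i\ge B_n^i\ge(\delta a+\zeta)/2.$$
If $a\ge\delta$, this coordinate contributes at most $3\gamma\log(6/\delta)$. Otherwise it contributes at most $3\delta\log(2/\zeta)=O(\gamma)$. The error is $O(d\gamma\log(1/\delta))$.

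**Heads at $B_n$.** Lemma 12(i) gives $B_n(Z_n')\le d\zeta$. Recall the Gibbs inequality: $\mathrm{KL}(w\|B)-\langle f,w\rangle\ge-\log\sum_iB^ie^{f^i}$ for every vector $f$. Combining it with (5) and (6), every $w\in\mathcal K$ satisfies
$$\begin{aligned}
\phi_t(w)-\phi_t(B_n)&=\mathrm{KL}(w\|B_n)-\eta(w^1-B_n^1)\\
&\ge\mathrm{KL}(w\|B_n)-H\,w(Z_n')-O(d\gamma)\\
&\ge-\log(1+d\zeta e^H)-O(d\gamma).
\end{aligned}$$
Since $\zeta e^H=e^{-H}\le\gamma$, staying at $B_n$ has error $O(d\gamma)$.

**Conclusion.** We have $\gamma d/\epsilon\le c_0\epsilon$ and
$$d\gamma\log(1/\delta)=d\gamma\big(2T+\log(d/\gamma^2)\big)=O(dT\gamma+d^2\gamma+d\sqrt\gamma)=O(\sqrt{c_0}\,\epsilon).$$
For small $c_0$, every move thus has error at most $\epsilon$.

The point $[v(1)]\in\mathcal K$ has first coordinate at least $1-2\alpha$. By (6), $B_n^1\le2e^{\eta n}\le\alpha$ when $n\le-\log(2/\alpha)/\eta$. Apply Lemma 10 with $n_1=N$ and $n_2=N+\lceil\log(2/\alpha)/\eta\rceil$. ∎

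## E Proof of Theorem 5

**Lower bound.** Set $s_0=2\log(6/\epsilon)$ and $\gamma=(\log2)/(6s_0)$. For $\epsilon\le10^{-3}$ we have $\epsilon\le\gamma\le1/10$. Define
$$a=(1,\gamma-1,\gamma,-2\gamma),\qquad\mathcal K=\{w\in\Delta_4:\langle a,w\rangle=0\},\qquad\ell=(1,1,0,6\gamma).$$
The domain contains $u$, the point $(0,\gamma,1-\gamma,0)$ of loss $\gamma$, and the point $v=(0,0,2/3,1/3)$ of loss $2\gamma$. We show that the exact trajectory passes so close to $v$ that the lazy solver stops.

By the Lagrange conditions, the exact iterate after $t$ steps is $w(s)=[\exp(-s\ell+\lambda a)]$ for some $\lambda$, where $s=\eta t$. Suppose $s\in[s_0,s_0+2]$, and put $g=\exp(-s\ell-2(s-s_0)a)$. Direct substitution gives
$$g^3=2g^4,\qquad g^3+g^4\ge\tfrac32e^{-4\gamma}\ge1,\qquad g^1+g^2\le(1+e^2)e^{-s_0}\le\epsilon^2/4.$$
Thus $\mathrm{KL}(v\|[g])\le\epsilon^2/4$.

The vector $\log w(s)-\log[g]$ lies in the span of $a$ and $\mathbf 1$, so it is orthogonal to $v-w(s)$. Consequently,
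$$\mathrm{KL}(v\|[g])=\mathrm{KL}(v\|w(s))+\mathrm{KL}(w(s)\|[g]).$$
Pinsker's inequality now gives $|\langle\ell,w(s)\rangle-2\gamma|\le\epsilon/2$.

Let $s$ be the first multiple of $\eta$ that is at least $s_0$. The estimate applies to both $w(s)$ and $w(s+\eta)$. The exact step from $w(s)$ therefore improves its subproblem by at most $\eta\epsilon\le\epsilon$. So the lazy solver never moves beyond $w(s)$. Exact steps do not increase the loss, hence every iterate has loss at least $2\gamma-\epsilon/2$. The regret is at least $\gamma T/2\ge T/(35\log(6/\epsilon))$.

**Upper bound.** If $\tau\ge T$, use Theorem 1. Otherwise, by (3), the first $\tau$ rounds contribute at most $(\log d)/\eta+\eta\tau$. One of these iterates therefore has suboptimality at most $(\log d)/(\eta\tau)+\eta$.

Since $\phi_t(w_{t+1})\le\phi_t(w_t)+\epsilon$, each step increases the loss by at most $\epsilon/\eta$. Every round after $\tau$ thus contributes at most $(\log d)/(\eta\tau)+\eta+T\epsilon/\eta$. Summing over the rounds proves the bound. ∎
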